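# The Limits of Boosting: Complexity versus Optimality for UCB Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang, Buccapatnam and Shroff boost closed-form UCB indices into an index whose regret guarantee is $\epsilon$-close to that of kl-UCB, at cost $O(\log(1/\epsilon))$ per arm per round. We ask how much of this cost is necessary. Suppose that a monotone index is assembled from $M$ programs, each with $s$ arithmetic, exp and log operations and arbitrary real constants, and that choosing among the programs is free. We show that the best $\epsilon$ for which such an index attains $1+\epsilon$ times the Lai–Robbins bound on all Bernoulli bandits satisfies
$$2^{\Omega(s)}\log M\le\log(1/\epsilon)\le 2^{O(s^3)}\log M .$$
Hence boosting needs $\epsilon^{-\Theta(1)}$ constant-cost weak learners, and $\Omega(\log(1/\epsilon))$ tests to select one. The cheapest monotone index of any design costs $(\log\log(1/\epsilon))^{\Theta(1)}$ operations. The main tool is a doubly exponential lower bound on the error of any exp–log program that inverts the Bernoulli KL divergence.

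## 1 Introduction

**Table 1: The price of $\epsilon$-optimality.** The starred entry is due to Liu et al. [2018], for their additive guarantee. The other entries are proved here.

| | Boosting: number of weak learners | Boosting: tests to select one | Any index: operations |
|---|---|---|---|
| Upper bound | $O(\epsilon^{-1}\log(1/\epsilon))$ | $O(\log(1/\epsilon))^*$ | $O(\log\log(1/\epsilon))$ |
| Lower bound | $\epsilon^{-\Omega(1)}$ | $\Omega(\log(1/\epsilon))$ | $\Omega((\log\log(1/\epsilon))^{1/3})$ |

An upper confidence bound (UCB) algorithm scores each arm of a bandit from its empirical mean and an exploration bonus, and plays the arm with the highest score. The score of UCB1 [Auer et al., 2002] has a closed form, but its regret exceeds the lower bound of Lai and Robbins [1985]. The kl-UCB algorithm [Garivier and Cappé, 2011; Cappé et al., 2013] attains that bound for Bernoulli rewards, but solves a transcendental equation for every arm in every round.

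Liu et al. [2018] interpolate between the two by taking the minimum of many closed-form indices. Their algorithm UCBoost($\epsilon$) replaces each divergence $d_{kl}$ in the Lai–Robbins constant by $d_{kl}-\epsilon$. It finds the minimizing index by bisection in $O(\log(1/\epsilon))$ steps.

This gives one side of a trade-off between complexity and optimality. We ask for the other side: *how close to optimal can an index of given complexity be?*

It would not suffice to show that the kl-UCB index has no closed form, for two reasons. First, a formula of fixed length might approach optimality as its constants are tuned. Second, an index only has to rank the arms, so its values need not be close to those of kl-UCB.

We make the following contributions, summarized in Table 1.

- We give an index that is within a factor $1+\epsilon$ of the Lai–Robbins bound on every Bernoulli instance and costs $O(\log\log(1/\epsilon))$ operations (Theorem 1). Unlike the additive guarantee, this remains informative when $d_{kl}\le\epsilon$.
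- We prove a lower bound for all monotone indices, which is our main result (Theorem 2). It gives the exact order of $\log(1/\epsilon)$ in the ensemble size, and the number of operations up to a polynomial (Corollaries 1–3).
- We show that no exp–log program of size $s$ inverts $d_{kl}(p,\cdot)$ on a fixed interval with error below $\exp(-2^{O(s^3)})$, for $p$ in an explicit set of positive measure (Theorem 3).

**Related Work.** The impossibility of solving equations such as Kepler's in closed form goes back to Liouville. See Ritt [1948], Rosenlicht [1969] and, for the Lambert function, Bronstein et al. [2008]. Those results concern exact solutions and give no error bounds. We borrow Liouville's idea of perturbing the last logarithm or exponential by a constant. We combine it with the finiteness bounds of Khovanskii [1991] and his device of trading a transcendental equation for a Jacobian condition.

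Cucker and Grigoriev [1999] prove lower bounds for approximating piecewise polynomials by algebraic computation trees. Grigoriev and Vorobjov [1994] allow transcendental gates, but treat decision problems. For bandits, Gore and Kalyanakrishnan [2026] study which information an optimal index must use. We know of no earlier lower bound on the number of operations of a near-optimal index as a function of $\epsilon$.

The ingredients of our upper bound are classical. Grids of Chernoff bounds are standard in PAC-Bayesian theory [Catoni, 2007], and Lóczi [2020] proves uniform quadratic convergence of an iteration for the Lambert function.

## 2 Problem Formulation

There are $K\ge2$ arms. Arm $a$ gives i.i.d. rewards in $[0,1]$ with mean $\mu_a$. Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. After $t$ rounds, arm $a$ has been played $N_a(t)$ times and has empirical mean $\bar X_a(t)$. The regret is $R(T)=\sum_a\Delta_a\mathbb E[N_a(T)]$. Write
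$$d_{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},\qquad f(t)=\log t+3\log\log t .$$

An *index* is a function $U:[0,1]\times(0,\infty)\to\mathbb R$ that is nondecreasing in both arguments. Its policy first plays each arm once. In each later round $t$ it plays the arm maximizing
$$U\big(\bar X_a(t-1),\ f(t)/N_a(t-1)\big),$$
and breaks ties in favor of the smallest label.

The kl-UCB index is $u(p,\delta)=\max\{q\in[p,1]:d_{kl}(p,q)\le\delta\}$. The algorithm UCB($d$) of Liu et al. replaces $d_{kl}$ by another function $d$, and UCBoost($D$) takes the minimum of the resulting indices over $d\in D$. Their semi-distance axioms make these indices monotone. We do not require an index to be a confidence bound.

An index is *$\epsilon$-optimal* if, on every Bernoulli instance with means in $(0,1)$,
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le(1+\epsilon)\sum_{a:\mu_a<\mu^*}\frac{\Delta_a}{d_{kl}(\mu_a,\mu^*)}.\tag{1}$$

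## 3 Preliminaries

We now fix the model of computation. Throughout, $C$ denotes an absolute constant that may change from line to line.

**Definition 1** *(Program).* A program of size $s\ge1$ is a sequence of $s$ instructions with a designated output. Each instruction loads an arbitrary real constant, or applies one of $+,-,\times,\div,\exp,\log$ to inputs or earlier values. The exp and log instructions are its *calls*. The program is defined at an input if all divisors are nonzero and all arguments of log are positive.

Square roots and real powers of positive numbers take $O(1)$ instructions.

**Definition 2** *(Ensemble).* An index $U$ is an $(M,s)$-ensemble if there are $M$ programs of size at most $s$ such that, at every $(p,\delta)$, one of them is defined and equals $U(p,\delta)$.

The rule that selects the program is arbitrary. It may be a minimum, a bisection or a table look-up.

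**Definition 3** *(Cost).* The cost of an index is the least depth of a computation tree that evaluates it using the instructions above and binary comparisons.

An index of cost $s$ is a $(2^s,s)$-ensemble, with one program for each leaf. We will use the following known bound.

**Lemma 1** *(Khovanskii [1991]; see Gabrielov and Vorobjov [2004]).* Let $X\subset\mathbb R^n$ be defined by a conjunction of $O(n)$ conditions $P=0$, $P\ge0$ or $P>0$. Suppose each $P$ is a real polynomial in $x_1,\dots,x_n,e^{x_1},\dots,e^{x_n}$ of degree at most $\beta$, where $\beta\ge2$. Then $X$ has at most $2^{O(n^2)}\beta^{O(n)}$ connected components.

The cited bound is for equations. An inequality reduces to $P=y^2$ or $Py^2=1$ with a new variable $y$. A logarithm is handled by a new variable $y$ with $e^y=x$.

## 4 Boosting and Refinement

### 4.1 A Multiplicative UCBoost

For $0\le p\le q<1$ and $\lambda>0$, let
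$$d_g(p,q)=\frac{(q-p)^2}{2q(1-p)},\qquad d_{lb}(p,q)=p\log p+(1-p)\log\frac{1-p}{1-q},$$
$$d_\lambda(p,q)=-\lambda p-\log(1-q+qe^{-\lambda}),$$
with $d_g(0,0)=0$. The function $d_{lb}$ is taken from Liu et al. With $\beta=p+\delta(1-p)$, the three equations $d(p,q)=\delta$ have the respective solutions
$$\beta+\sqrt{\beta^2-p^2},\qquad 1-(1-p)\exp\frac{p\log p-\delta}{1-p},\qquad\frac{1-e^{-\lambda p-\delta}}{1-e^{-\lambda}}.\tag{2}$$
For an integer $N\ge8$, let
$$D_N=\{d_g,d_{lb}\}\cup\big\{d_\lambda:\lambda=N(1-1/N)^i,\ 0\le i\le\lceil2N\log N\rceil\big\}.$$

**Lemma 2.** On $0\le p\le q<1$, every $d\in D_N$ is increasing in $q$ and nonincreasing in $p$, and
$$(1-1/N)\,d_{kl}\le\max_{d\in D_N}d\le d_{kl}.$$

The proof is in Section B.1.

### 4.2 Refining the Boosted Index

Let $\operatorname{Ent}(p)=-p\log p-(1-p)\log(1-p)$ and $\operatorname{logit}q=\log\frac q{1-q}$. For $p<r<1$, define $\mathcal T(p,\delta,r)$ by
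$$\operatorname{logit}\mathcal T(p,\delta,r)=\frac{\delta+\operatorname{Ent}(p)-\operatorname{Ent}(r)}{r-p}.\tag{3}$$
This is one Newton step from $r$ for the equation $d_{kl}(p,q)=\delta$, in the variable $\operatorname{logit}q$. Its convergence is uniform in $p$ and $\delta$.

**Lemma 3.** Let $u(p,\delta)\le r<1$ and $r^+=\mathcal T(p,\delta,r)$. Then $u(p,\delta)\le r^+\le r$ and
$$\log\frac{d_{kl}(p,r^+)}\delta\le\frac12\Big(\log\frac{d_{kl}(p,r)}\delta\Big)^2 .$$

> **Algorithm 1: The index $U_{N,k}(p,\delta)$**
> 1. If $p=1$, return $1$.
> 2. Let $r$ be the minimum of the values (2) over $d\in D_N$.
> 3. Repeat $k$ times: $r\leftarrow\mathcal T(p,\delta,r)$.
> 4. Return $r$.

**Theorem 1.** For $N\ge8$ and $k\ge0$, the function $U_{N,k}$ is an index. It satisfies (1) with $\epsilon=3N^{-2^k}$ for all reward distributions on $[0,1]$. It is an $(O(N\log N),O(k+1))$-ensemble, and its cost is $O(N\log N+k)$.

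The proofs are in Sections B.2 and B.3. For example, $N=8$ and $k=3$ give $\epsilon<2\cdot10^{-7}$.

## 5 The Lower Bound

In Theorem 1, adding learners reduces $\epsilon$ polynomially, and lengthening them reduces it doubly exponentially. Our main result shows that no design does qualitatively better in either respect.

**Theorem 2.** Suppose that an $\epsilon$-optimal index, with $\epsilon>0$, is an $(M,s)$-ensemble whose programs make at most $m$ calls each. Then
$$\log(1/\epsilon)\le2^{C(m+1)^2s}\log(2M).$$

The proof has two ingredients. The first says that small regret forces an index to rank arms almost as kl-UCB does. Let $\Omega=(\frac14,\frac13)\times(\frac12,\frac34)$.

**Lemma 4.** Let $U$ be $\epsilon$-optimal, and put $V(p,q)=U(p,d_{kl}(p,q))$. If $(p_1,q_1),(p_2,q_2)\in\Omega$ and $q_2-q_1>\epsilon$, then $V(p_1,q_1)<V(p_2,q_2)$.

The proof is in Section B.4.

The second ingredient is an approximation bound. It cannot hold for every $p$, since $d_{kl}(\frac12,\cdot)$ has a closed-form inverse. Call $p\in(\frac14,\frac13)$ *admissible* if $|bp-a|\ge1/(100b^2)$ for all integers $a$ and $b\ne0$. The admissible numbers have measure at least $\frac1{12}-\sum_{b\ge1}\frac2{100b^2}>\frac1{20}$.

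**Theorem 3.** Let $p$ be admissible. Let $y$ be a program of size $s$ with $m$ calls, defined on an open interval $I$ of length $\ell\le\frac12$ and taking values in $(\frac12,\frac34)$. If $|d_{kl}(p,y(x))-x|<\epsilon$ on $I$, then
$$\log(1/\epsilon)\le2^{C(m+1)^2s}\log(1/\ell).$$

Theorem 3 is proved in Appendix A.

*Proof of Theorem 2 (sketch).* By Lemma 4, the level curves of $U$ nearly follow the curves $\delta=d_{kl}(p,q)$ with $q$ fixed. These have slope $\operatorname{logit}p-\operatorname{logit}q$, so $q$ can be recovered from the gradient of $U$. Differentiating one program of the ensemble therefore gives an approximate inverse of $d_{kl}(p,\cdot)$, and Theorem 3 applies. The full proof is in Section B.5. ∎

Let $\epsilon^*(M,s)$ be the infimum of the $\epsilon>0$ for which an $\epsilon$-optimal $(M,s)$-ensemble exists. Take $N=\lfloor\sqrt M\rfloor$ and $k$ proportional to $s$ in Theorem 1, and $m=s$ in Theorem 2.

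**Corollary 1.** For all $M$ and $s$ above an absolute constant,
$$2^{\Omega(s)}\log M\le\log\frac1{\epsilon^*(M,s)}\le2^{O(s^3)}\log M .$$

Next take $N=8$ in Theorem 1 and $M=2^s$ in Theorem 2.

**Corollary 2.** As $\epsilon\to0$, the least cost of an $\epsilon$-optimal index is $O(\log\log(1/\epsilon))$ and $\Omega((\log\log(1/\epsilon))^{1/3})$. A tree that evaluates such an index with $O(1)$ calls on each path has depth $\Omega(\log\log(1/\epsilon))$.

Finally, suppose that the weak learners in UCBoost($D$) have cost at most a fixed constant. Then the boosted index is an $(O(|D|),O(1))$-ensemble. If a minimizing learner can always be identified by $n$ binary tests, it is also an $(O(2^n),O(1))$-ensemble, even when $D$ is infinite.

**Corollary 3.** If UCBoost($D$) is $\epsilon$-optimal and its weak learners have cost $O(1)$, then $|D|\ge\epsilon^{-\Omega(1)}$. Identifying a minimizing learner takes $\Omega(\log(1/\epsilon))$ binary tests in the worst case, whatever the tests are.

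**Remark 1.** The lower bounds also hold for the additive guarantee of Liu et al., provided that the regret is $O(\log T)$ on every instance. Indeed, Lemma 4 uses the constant in (1) only for two-armed instances whose pair of means lies in $\Omega$. There $d_{kl}\ge\frac1{18}$, so an additive loss $\epsilon\le\frac1{36}$ gives a factor of at most $1+36\epsilon$. Thus the $O(\log(1/\epsilon))$ search in UCBoost($\epsilon$) has the best possible order for boosting.

**Remark 2.** The lower bounds concern indices computed afresh from $(p,\delta)$, as in UCB($d$) and UCBoost($D$). They do not cover algorithms that keep extra state between rounds. Nor do they cover rules such as IMED [Honda and Takemura, 2015], which scores an arm using the empirical mean of another arm.

## 6 Conclusion

The trade-off between complexity and optimality is unavoidable for UCB indices, and its size depends on how the computation is arranged. Selecting among constant-cost learners takes a number of tests logarithmic in $1/\epsilon$. The cheapest index costs only a power of $\log\log(1/\epsilon)$. We have placed that power between $1/3$ and $1$, and its exact value remains open.

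## A Proof of Theorem 3

Fix an admissible $p$ and write $G(y)=d_{kl}(p,y)$. On $[\frac12,\frac34]$ we have
$$\tfrac23\le G'(y)=\frac{y-p}{y(1-y)}\le\tfrac83.\tag{4}$$

We first show that $G$ is far from every algebraic function of low degree, and from every multiple of the logarithm of one. We then replace the instructions of the program, from last to first, by polynomial equations. What remains is an algebraic approximate inverse of $G$, to which the first result applies.

### A.1 Distance from Algebraic Curves

Let $\psi_\tau(v)=(e^{\tau v}-1)/\tau$ for real $\tau\ne0$, and let $\psi_0(v)=v$.

**Lemma 5.** Let $B\ge2$ be an integer, let $\tau\in\mathbb R$, and let $J\subset[\frac12,\frac34]$ be an interval of length $\ell>0$. Let $P\neq0$ be a complex polynomial in two variables of degree at most $B$. Suppose that for every $y\in J$ there is a real $v$ with
$$|v-G(y)|\le\kappa\quad\text{and}\quad P(y,\psi_\tau(v))=0 .$$
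Then $\kappa\ge\ell^{B^{C_0}}$, where $C_0$ is an absolute constant.

*Proof.* Put $L=(B+1)^2$ and $\sigma=\ell/(2L)$. We may assume that $\kappa\le\sigma/8$.

*Step 1: $|\tau|\le B^C/\ell$.* For $\tau\ne0$, write $P(y,\psi_\tau(v))=\sum_{j=0}^BP_j(y)e^{j\tau v}$. The nonzero $P_j$ have fewer than $L$ complex roots in total. Divide $J$ into $2L$ equal cells. More than $L$ of the midpoints are at distance at least $\sigma/2$ from all these roots.

At each such midpoint $y$, with its $v$, the sum vanishes. So the ratio of the moduli of its two largest terms lies in $[1,B]$. By pigeonhole, two such midpoints $y,y'$ have the same ordered pair of largest terms. Comparing distances to the roots gives $|P_j(y)/P_j(y')|^{\pm1}\le(1+4L)^B$ for each nonzero $P_j$. Hence
$$|\tau|\,|v-v'|\le\log B+2B\log(1+4L).$$
By (4), $|v-v'|\ge\frac23\sigma-2\kappa\ge\sigma/3$, and the claim follows.

*Step 2: a large Wronskian.* Let $J'$ be the closed middle third of $J$. For $y_0\in J'$, let $W(y_0)$ be the Wronskian at $y_0$ of the $L$ functions
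$$h_{ij}(y)=y^i\,\psi_\tau\big(G(y)-G(y_0)\big)^j,\qquad0\le i,j\le B .$$
We claim that, uniformly in $\tau$,
$$\max_{J'}|W|\ge\ell^{B^C}.\tag{5}$$
By continuity in $\tau$, we may assume $\tau\ne0$.

Let $\gamma$ be the minimum of $|a-b\tau p|$ over integers with $1\le|a|\le B$ and $|b|\le B$. Define $\gamma'=|a'-b'\tau(1-p)|$ in the same way with $1-p$ in place of $p$. Both are at most $1$. If $b=0$ or $b'=0$ at the minimum, then $\max(\gamma,\gamma')=1$. Otherwise $ab'\ne0$, and admissibility gives
$$\frac1{400B^4}\le|ab'-(ab'+a'b)p|=\big|b'(1-p)(a-b\tau p)-bp\,(a'-b'\tau(1-p))\big|\le B\max(\gamma,\gamma').$$
So in both cases $\max(\gamma,\gamma')\ge1/(400B^5)$.

Suppose first that $\gamma\ge\gamma'$, and put $E=LB/2$. By a triangular change of basis, $W(y_0)$ is $\tau^{-E}$ times the Wronskian of the functions
$$y^i\,(y/y_0)^{-j\tau p}\,\big((1-y)/(1-y_0)\big)^{-j\tau(1-p)}.$$
By Leibniz's rule, the $k$th derivative of this function at $y_0$ is $y_0^{i-k}(1-y_0)^{-k}Q_{ijk}(y_0)$. Here $Q_{ijk}$ is a polynomial of degree at most $k$, and
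$$Q_{ijk}(0)=\alpha_{ij}(\alpha_{ij}-1)\cdots(\alpha_{ij}-k+1),\qquad\alpha_{ij}=i-j\tau p .$$
Thus $|W(y_0)|\ge(4|\tau|)^{-E}|Q(y_0)|$, where $Q=\det(Q_{ijk})$ has degree at most $L^2$.

Up to sign, $Q(0)$ is the Vandermonde determinant of the $\alpha_{ij}$. Exactly $E$ of its factors come from pairs with the same $i$, and each of these has modulus at least $|\tau|/4$. The others have modulus at least $\gamma$. So
$$|\tau|^{-E}|Q(0)|\ge4^{-E}\gamma^{L^2}.$$
Lagrange interpolation at $L^2+1$ equally spaced points of $J'$ gives
$$|Q(0)|\le(L^2+1)(3L^2/\ell)^{L^2}\max_{J'}|Q| .$$
These bounds prove (5).

If $\gamma'>\gamma$, replace $y^i$ by $(1-y)^i$, which leaves $|W|$ unchanged. Then argue in the same way in the variable $1-y$.

*Step 3: conclusion.* Fix $y_0$ attaining the maximum in (5). Now $\psi_\tau(v)$ is a nonconstant affine function of $\psi_\tau(v-G(y_0))$. So the equation in the hypothesis can be written as
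$$\sum_{i,j}c_{ij}\,y^i\,\psi_\tau(v-G(y_0))^j=0,\qquad\max|c_{ij}|=1 .$$
Let $\Phi=\sum c_{ij}h_{ij}$ and $\rho=\ell/(100(1+|\tau|))$. By Step 1, $\rho\ge\ell^{B^C}$, so we may assume $\kappa\le\rho$.

On the complex disc $|y-y_0|\le\rho$ we have $|G'|\le4$. Also $|\psi_\tau|\le1$ and $|\psi_\tau'|\le2$ within distance $5\rho$ of zero. Hence $|h_{ij}|\le1$ and $|\Phi|\le L$ on the disc, while $|\Phi|\le2BL\kappa$ on its real diameter.

In each half-disc, the diameter has harmonic measure at least $\frac13$ at points with $|y-y_0|\le\rho/2$. The two-constants theorem therefore gives $|\Phi|\le L(2B\kappa)^{1/3}$ at those points.

In the Wronskian matrix, replace a column with $|c_{ij}|=1$ by the derivatives of $\Phi$. This preserves $|W(y_0)|$, so Cauchy's estimates give
$$|W(y_0)|\le L!\,\big(L!\,(2/\rho)^L\big)^L\,L\,(2B\kappa)^{1/3}.$$
Comparing with (5) proves the lemma. ∎

### A.2 Systems of Equations

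Let $\theta_0(x)=x$, and let $\theta_1(x),\dots,\theta_s(x)$ be the values of the instructions on $I$. By the chain rule, $\theta_i'$ is computed from $\theta_0,\dots,\theta_i$ by $O(s)$ arithmetic operations, with no division by zero. So $\theta_i'$ is a ratio of polynomials in $\theta_0,\dots,\theta_i$ of degree $2^{O(s)}$, whose denominator does not vanish along $I$.

A *level-$j$ system* is a list $F$ of $k=s-j+1$ real polynomials in $\theta_0,\dots,\theta_j$ and unknowns $z=(z_1,\dots,z_k)$. It is *$(\ell,\epsilon)$-accurate* if there is a real $b$ such that, for a set of $x\in I$ of measure at least $\ell$, some $z\in\mathbb R^k$ satisfies
$$F(\theta_0(x),\dots,\theta_j(x),z)=0,\quad\det\partial_zF\ne0,\quad\tfrac12<z_1<\tfrac34,\quad|G(z_1)-x-b|<\epsilon.\tag{6}$$
By the hypothesis of Theorem 3, the single equation setting $z_1$ equal to the output is an $(\ell,\epsilon)$-accurate level-$s$ system.

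To pass from level $j$ to level $j-1$, we replace $\theta_j$ by a new unknown $w$ and add one equation.

- If instruction $j$ is not a call, we add its defining equation, for example $\theta_{i'}w-\theta_i=0$ for a division. This equation has degree at most two. The new Jacobian is block triangular and nonsingular, so accuracy is unchanged.
- If instruction $j$ is a call, Lemma 6 below supplies the equation. Its degree is $O(S)+2^{O(s)}$, where $S$ is the current sum of degrees.

It follows that $S\le2^{O(s)}$ at every level. We can therefore fix integers
$$B=2^{O((m+1)s)},\qquad Z=2^{O(s^2)},\qquad B\ge2,\quad Z\ge32,$$
with the following properties. The product of the degrees in each system is at most $B$. Every set whose components we count below has at most $Z$ of them. The second property follows from Lemma 1, because each such set is described with $O(s)$ variables and $O(s)$ conditions of degree $2^{O(s)}$.

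We record two consequences.

**(P1)** An $(\ell,\epsilon)$-accurate system has an analytic solution $z(x)$ of (6) on an open interval of length at least $\ell/Z$. Indeed, the solutions $(x,z)$ of (6) form a one-dimensional manifold with local coordinate $x$. Each of its at most $Z$ components is therefore a graph over an interval.

**(P2)** Suppose that $F$ is regarded as $k$ polynomial equations in $z$ and one further variable. Then the projection to any two coordinates of a connected arc of solutions with $\det\partial_zF\ne0$ lies on a plane curve of degree at most $B$. Indeed, the arc consists of smooth points of local dimension one of the complex zero set. So it lies on a single irreducible curve, whose degree is at most $B$ by Bézout's inequality.

### A.3 Eliminating a Call

**Lemma 6.** There is an absolute constant $C_1\ge C_0$ with the following property. Suppose that instruction $j$ is a call and that the level-$j$ system is $(\ell,\epsilon)$-accurate. Suppose also that $0<\eta\le\ell/Z^4$ and $\epsilon\le\eta^{B^{C_1}}$. Then adding one equation of degree $O(S)+2^{O(s)}$ gives an $(\ell/Z^4,\eta)$-accurate level-$(j-1)$ system.

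*Proof.* We perturb the call by a real parameter $a$:
$$w=\theta_j(x)+a\ \ \text{if }\theta_j=\log\theta_i,\qquad w=e^a\theta_j(x)\ \ \text{if }\theta_j=\exp\theta_i .$$
Let $\mathcal S$ be the set of $(x,a,z)$ with $x\in I$ and
$$F(\theta_0(x),\dots,\theta_{j-1}(x),w,z)=0,\qquad\det\partial_zF\ne0,\qquad\tfrac12<z_1<\tfrac34 .$$
This is a surface with local coordinates $(x,a)$. Subscripts $x$ and $a$ on functions denote derivatives in these coordinates. Put $H=G(z_1)-x-b$.

Call a function on $\mathcal S$ *rational* if it is a ratio of polynomials in $\theta_0,\dots,\theta_{j-1},w,z$ of degree $O(S)+2^{O(s)}$, whose denominator does not vanish on $\mathcal S$. The pair $(w_x,w_a)$ equals $(\theta_i'/\theta_i,1)$ or $(w\theta_i',w)$, and $G'$ is a rational function of $z_1$. Implicit differentiation and Cramer's rule then show that $H_x$ and $H_a$ are rational.

The new equation will be $\Xi=c$, with its denominator cleared, for a rational $\Xi$ and a constant $c$. At a point of $\mathcal S$, the enlarged system has nonsingular Jacobian in $(z,w)$ exactly when $\Xi_a\ne0$. Apply Sard's theorem to $(x,\Xi):\mathcal S\to\mathbb R^2$, and then Fubini's theorem. It follows that almost every $c$ is *regular*, meaning that for almost every $x$, all points of $\mathcal S$ over $x$ with $\Xi=c$ have $\Xi_a\neq0$.

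It therefore suffices to find a rational $\Xi$, a regular $c$ and a constant $b'$ with the following property:

> (∗) For a set of $x$ of measure at least $\ell/Z^4$, some point of $\mathcal S$ over $x$ has $\Xi=c$ and $|H-b'|<\eta$.

*Step 1: a small derivative.* Take the solution $z(x)$ from (P1), defined on an interval $I_1$. It lies in $\mathcal S$ at $a=0$. Along it, each of the two sets $\{\pm H_x\ge\sqrt\epsilon/2\}$ is a union of at most $Z$ intervals. Since $|H|<\epsilon$, each of these intervals has length at most $4\sqrt\epsilon$. Their total length is at most $8Z\sqrt\epsilon\le\ell/(2Z)$. So $|H_x|<\sqrt\epsilon/2$ along the solution over some compact interval $I_2\subset I_1$ of length at least $\ell/(8Z^2)$.

*Step 2: perturbing up to a barrier.* Define the rational function
$$\Psi=\frac{H_x^2}\epsilon+\nu\left(|z|^2+w^2+\frac1{(\det\partial_zF)^2}+\frac1{(z_1-\frac12)(\frac34-z_1)}\right).$$
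For an exp call, add $1/w$ inside the parentheses. Choose $\nu>0$ so small that $\Psi<1$ along the solution over $I_2$. Choose a regular $c\in(1,2)$ for $\Psi$.

For each $x\in I_2$, start at $(x,0,z(x))$ and follow $\mathcal S$ with $x$ fixed and $a$ increasing. The points over $x$ with $\Psi\le2$ form a compact set. So the implicit function theorem lets us continue until $\Psi$ first equals $c$, which happens at some $a(x)\in(0,\infty)$.

The continued solution $z(x,a)$ solves a smooth differential equation in $a$. By smooth dependence on parameters, it is smooth on $\{0\le a\le a(x)\}$, and $a(x)$ is lower semicontinuous.

Let $X$ be the set of $x\in I_2$ over which some point of $\mathcal S$ has $\Psi=c$ and $|H|<\eta$. If $X$ has measure at least $|I_2|/2$, then (∗) holds with $\Xi=\Psi$ and $b'=0$.

Otherwise, since $X$ is a union of at most $Z$ intervals, $I_2\setminus X$ contains a compact interval $I_3$ of length at least $\ell/Z^4$. We treat this case in the remaining steps.

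*Step 3: the response to the perturbation is nonlinear.* Let $x_0$ minimize $a(x)$ on $I_3$, and put $a^*=a(x_0)$. For $(x,t)\in I_3\times[0,1]$, let $H(x,t)$ denote the value of $H$ on the continued solution at $a=a^*t$. Put $h(t)=H(x_0,t)$. On this rectangle $\Psi<2$, so $|H_x|\le\sqrt{2\epsilon}$ and
$$|H(x,t)-h(t)|\le\epsilon_1:=\sqrt{2\epsilon}.\tag{7}$$
We have $|h(0)|<\epsilon$. We also have $|h(1)|\ge\eta$, because $x_0\notin X$. Define
$$\lambda_0=h(1)-h(0),\qquad\kappa=\max_{t\in[0,1]}|h(t)-h(0)-\lambda_0t| .$$
Then $|\lambda_0|\ge\eta/2$. By (4), both $|\lambda_0|$ and $\kappa$ are at most $\frac23$, and the values $y=z_1(x_0,a^*t)$ cover an interval of length at least $\eta/6$.

The number $v=x_0+b+h(0)+\lambda_0t$ is within $\kappa$ of $G(y)$. Moreover, $w$ is a nonconstant affine function of $\psi_\tau(v)$, where $\tau=0$ for a log call and $\tau=a^*/\lambda_0$ for an exp call. By (P2) with $x=x_0$ fixed, the pairs $(y,w)$ lie on a curve of degree at most $B$. Lemma 5 now gives
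$$\kappa\ge(\eta/6)^{B^{C_0}}.$$
For a large enough $C_1$, it follows that
$$\epsilon_1\le\kappa\eta^2/1000.\tag{8}$$

*Step 4: nonlinearity lets us fix $t$ by prescribing $H_a$.* Replacing $H$ by $-H$ if necessary, assume that $h$ exceeds its chord by $\kappa$ at some point. Let $|\lambda-\lambda_0|\le\kappa/4$ and $x\in I_3$. By (7), the function $H(x,t)-\lambda t$ is at least $h(0)+\frac34\kappa-\epsilon_1$ at that point. At $t=0$ and $t=1$ it is at most $h(0)+\frac14\kappa+\epsilon_1$. So it has an interior maximizer $t_x$, at which $H_a=\lambda/a^*$.

We choose $\lambda$ so that $t_x$ hardly depends on $x$. For each $\lambda$, let $t(\lambda)\in[0,1]$ maximize $h(t)-\lambda t$. Split $[\lambda_0-\kappa/4,\lambda_0+\kappa/4]$ into $n=\lceil4/\eta\rceil$ equal pieces. By telescoping, one piece $[\lambda_-,\lambda_+]$ has $t(\lambda_-)-t(\lambda_+)\le1/n$. Choose $\lambda$ in its middle third so that $\lambda/a^*$ is regular for $H_a$.

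Add the inequalities expressing the optimality of $t_x$ and of $t(\lambda_\mp)$, and use (7). This gives
$$(\lambda-\lambda_-)\big(t_x-t(\lambda_-)\big)\le2\epsilon_1,\qquad(\lambda_+-\lambda)\big(t(\lambda_+)-t_x\big)\le2\epsilon_1 .$$
Both $\lambda-\lambda_-$ and $\lambda_+-\lambda$ are at least $\kappa/(6n)$. By (8), all the $t_x$ therefore lie in one interval of length at most $1/n+24n\epsilon_1/\kappa\le\eta/2$.

Finally, (7) gives
$$\Big|H(x,t_x)-\lambda t_x-\max_t\big(h(t)-\lambda t\big)\Big|\le\epsilon_1 .$$
Since $|\lambda|\le1$, the value $H(x,t_x)$ is within $\eta/2+\epsilon_1<\eta$ of a constant $b'$ on $I_3$. So (∗) holds with $\Xi=H_a$ and the regular value $\lambda/a^*$. ∎

### A.4 End of the Proof

Put
$$\ell_*=\ell Z^{-4m},\qquad\eta_0=(\ell_*/Z^2)^{B^{C_1}},\qquad\eta_{i+1}=\eta_i^{B^{C_1}}.$$
Suppose that $\epsilon\le\eta_m$. Eliminate all the instructions, using Lemma 6 with $\eta=\eta_{m-1},\dots,\eta_0$ at the successive calls. This gives an $(\ell_*,\eta_0)$-accurate level-$0$ system, which is a polynomial system in $x$ and $z$.

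By (P1) and (4), it has an analytic solution along which $z_1$ covers an interval $J$ with
$$|J|\ge\tfrac38(\ell_*/Z-2\eta_0)>\ell_*/Z^2 .$$
By (P2), the pairs $(z_1,x+b)$ lie on a curve of degree at most $B$. Lemma 5 with $\tau=0$ gives $\eta_0\ge|J|^{B^{C_0}}>\eta_0$, a contradiction. Hence
$$\log\frac1\epsilon<B^{C_1(m+1)}\log\frac{Z^{4m+2}}\ell\le2^{C(m+1)^2s}\log\frac1\ell .\qquad∎$$

## B Proofs

### B.1 Proof of Lemma 2

Monotonicity is clear for $d_\lambda$, and for $d_g=\frac12(1-\frac pq)(1-\frac{1-q}{1-p})$. The function $d_{lb}$ increases in $q$, and $\partial_pd_{lb}=\log p-\log\frac{1-p}{1-q}\le0$.

The inequalities are immediate when $p=q$, so let $p<q$. Put
$$z=\frac{1-p}{1-q},\qquad\lambda^*=\log\frac{zq}p\in(0,\infty],\qquad\phi(x)=x\log x-x+1\ge0 .$$
Then
$$d_{kl}(p,q)=\int_p^q\frac{y-p}{y(1-y)}\,dy=q\,\phi(p/q)+(1-q)\,\phi(z).$$
Three facts show that every member of $D_N$ is at most $d_{kl}$.

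- Bounding the denominator of the integrand gives $d_g\le d_{kl}\le e^{\lambda^*}d_g$.
- We have $0\le d_{kl}-d_{lb}=-p\log q\le1-q$.
- The map $\lambda\mapsto d_\lambda$ is concave, vanishes at $0$, and has supremum $d_{kl}$ at $\lambda^*$.

For the lower bound, we distinguish four cases.

1. If $\lambda^*\le1/N$, then $d_g\ge e^{-1/N}d_{kl}\ge(1-1/N)d_{kl}$.
2. If $1/N\le\lambda^*\le N$, the grid contains some $\lambda\in[(1-1/N)\lambda^*,\lambda^*]$. Concavity gives $d_\lambda\ge(1-1/N)d_{kl}$.
3. If $z\ge N$, then $\phi(z)\ge N$. So $d_{kl}-d_{lb}\le1-q\le d_{kl}/N$.
4. If $\lambda^*>N$ and $z<N$, then $p/q<Ne^{-N}<1/300$. So $d_{kl}\ge q/2$ and $1-q\ge1/(2N)$. Also $d_{kl}\le-Np-\log(1-q)$. For $\lambda=N$, this gives
$$d_{kl}-d_\lambda\le\frac{qe^{-N}}{1-q}\le4Ne^{-N}d_{kl}\le d_{kl}/N .\qquad∎$$

### B.2 Proof of Lemma 3

Let $A(\xi)=d_{kl}(p,q)$, where $\xi=\operatorname{logit}q$ and $q>p$. Then $A'=q-p$ and $A''=q(1-q)$. The identity
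$$d_{kl}(p,r)=\operatorname{Ent}(r)-\operatorname{Ent}(p)+(r-p)\operatorname{logit}r$$
shows that (3) is the Newton step $\xi^+=\xi-(A(\xi)-\delta)/A'(\xi)$ from $\xi=\operatorname{logit}r$. Since $A$ is convex and increasing, $u(p,\delta)\le r^+\le r$.

The standard inequality $d_{kl}(p,q)\le(q-p)^2/(q(1-q))$ says that $AA''\le A'^2$. So $\log A$ is concave, and
$$\log A(\xi^+)\le\log A(\xi)-1+\delta/A(\xi).$$
With $\alpha=\log(A(\xi)/\delta)\ge0$, this reads $\log(A(\xi^+)/\delta)\le\alpha-1+e^{-\alpha}\le\alpha^2/2$. ∎

### B.3 Proof of Theorem 1

*Accuracy.* Let $p<1$ and $\alpha_k=\log(d_{kl}(p,U_{N,k})/\delta)$. The value $U_{N,0}$ is the largest $q\in[p,1)$ with $\max_{d\in D_N}d(p,q)\le\delta$. By Lemma 2, $u\le U_{N,0}<1$ and $\alpha_0\le-\log(1-1/N)\le2/N$. By Lemma 3, $0\le\alpha_k\le2N^{-2^k}$. With $\epsilon=3N^{-2^k}$, it follows that
$$u(p,\delta)\le U_{N,k}(p,\delta)\le u(p,(1+\epsilon)\delta).\tag{9}$$
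This also holds for $p=1$.

*Monotonicity.* For $k=0$, this follows from Lemma 2. Let $\Lambda$ denote the right side of (3). Then
$$(r-p)\,\partial_\delta\Lambda=1,\qquad(r-p)\,\partial_p\Lambda=\Lambda-\operatorname{logit}p,\qquad(r-p)\,\partial_r\Lambda=\operatorname{logit}r-\Lambda .$$
By Lemma 3, all three are nonnegative when $r\ge u(p,\delta)$. To compare the next iterates at $(p,\delta)\le(p',\delta')$ with $p'<1$, first raise $r$ from $U_{N,k}(p,\delta)$ to $U_{N,k}(p',\delta')$. Then raise $p$ and $\delta$. The condition $r\ge u$ holds along this path, so monotonicity follows by induction on $k$. The case $p'=1$ is trivial.

*Regret.* For rewards in $[0,1]$, Theorem 10 of Garivier and Cappé [2011] gives
$$\mathbb P\big(u(\bar X_a(n),x/N_a(n))<\mu_a\big)\le e\lceil x\log n\rceil e^{-x}.$$
Apply this to a fixed optimal arm, with $n=t-1$ and $x=f(t)$. By (9), the expected number of rounds $t\le T$ in which its index is below $\mu^*$ is $O(\log\log T)$.

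Fix a suboptimal arm $a$ and $0<\gamma<\Delta_a$. By Hoeffding's inequality, the expected number of plays of $a$ with $\bar X_a(t-1)>\mu_a+\gamma$ is bounded. At any other play of $a$ after initialization, its index is at least $\mu^*$. Then (9) gives
$$N_a(t-1)\,d_{kl}(\mu_a+\gamma,\mu^*)\le(1+\epsilon)f(T).$$
Letting $T\to\infty$ and then $\gamma\to0$ proves (1).

*Complexity.* Each output is either $1$ or one of the $O(N\log N)$ expressions (2) followed by $k$ steps (3). We use separate programs for $p=0$, in which $p\log p$ is omitted. The bounds on the ensemble and on the cost follow. ∎

### B.4 Proof of Lemma 4

The policy has regret $O(\log T)$ on all Bernoulli instances with means in $(0,1)$. By Theorem 2 of Lai and Robbins [1985], every suboptimal arm therefore satisfies
$$\mathbb P\Big(N_a(T)\ge\frac{(1-\gamma)\log T}{d_{kl}(\mu_a,\mu^*)}\Big)\to1\quad\text{for all }\gamma>0.\tag{10}$$
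On a two-armed instance with distinct means, (10) and the regret bound imply that both arms are played infinitely often almost surely. So both empirical means converge almost surely. We prove two claims for $(p,q)\in\Omega$.

*(a) If $(1+\epsilon)\delta<d_{kl}(p,q)$, then $U(p,\delta)<U(q,\delta')$ for all $\delta'>0$.*

Suppose that $U(p,\delta)\ge U(q,\delta')$. Choose $(\mu_1,\mu_2)\in\Omega$ with $\mu_1>p$, $\mu_2<q$ and $(1+\epsilon)\delta<d_{kl}(\mu_1,\mu_2)$. Almost surely, $\bar X_1\ge p$ and $\bar X_2\le q$ in all late rounds.

If $N_1(t-1)\le f(t)/\delta$ in a late round $t$, then $N_2(t-1)\ge f(t)/\delta'$. By monotonicity and the tie rule, arm 1 is then played. Hence $N_1(T)>f(T/2)/\delta$ for all large $T$, since otherwise arm 1 would be played throughout $[T/2,T]$. Fatou's lemma gives $\liminf\mathbb E[N_1(T)]/\log T\ge1/\delta$, which contradicts (1).

*(b) If $\delta>d_{kl}(p,q)$, then $U(p,\delta)>U(q,\delta')$ for some $\delta'>0$.*

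Suppose not. Choose $\mu_1>q$ and $\mu_2<p$ with $d_{kl}(\mu_2,\mu_1)<\delta$. Almost surely, arm 2 is not played in any late round with $N_2(t-1)\ge f(t)/\delta$. So $\limsup N_2(T)/\log T\le1/\delta$ almost surely, which contradicts (10).

Now choose $q$ with $q_1+\epsilon<q<q_2$. On $\Omega$ we have $d_{kl}\le\frac12\log3<\frac23\le\partial_qd_{kl}$. Hence $(1+\epsilon)d_{kl}(p_1,q_1)<d_{kl}(p_1,q)$. Also $d_{kl}(p_2,q_2)>d_{kl}(p_2,q)$. With $\delta'$ from (b), the two claims give
$$V(p_1,q_1)<U(q,\delta')<V(p_2,q_2).\qquad∎$$

### B.5 Proof of Theorem 2

For each program $g$ of the ensemble, put $V^g(p,q)=g(p,d_{kl}(p,q))$. Let $\Omega_g$ be the set of points of $\Omega$ where $V^g$ is defined and equals $V$. These $M$ sets cover $\Omega$. They are Lebesgue measurable, because $U$ is monotone in each argument and $(p,q)\mapsto(p,d_{kl}(p,q))$ is a diffeomorphism of $\Omega$ onto its image.

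The partial derivatives of $V^g$ are computed by programs of size $O(s)$. By Lemma 1, one or two linear inequalities between them define, on any line in $\Omega$, a union of at most $Z=2^{O(s^2)}$ intervals. Put $\eta=\sqrt\epsilon$. We may assume that $\eta\le1/(1000MZ)$, since otherwise the theorem holds.

Consider the sets
$$E_g^\pm=\Omega_g\cap\{\pm\partial_pV^g\ge\eta\,\partial_qV^g\}.$$
Take a line with direction $(\pm1,-\eta)$. On each of the at most $Z$ intervals where the displayed inequality holds, $V^g$ does not decrease as $q$ decreases. By Lemma 4, two points of $\Omega_g$ in such an interval differ by at most $\epsilon$ in $q$. Hence they differ by at most $\epsilon/\eta=\eta$ in $p$. By Fubini's theorem, $E_g^\pm$ has area at most $Z\eta$. The union of all these sets has area at most $2MZ\eta\le1/500$.

The points of $\Omega$ with admissible $p$ have area at least $1/80$. So an area of at least $1/100$ of them lies outside every $E_g^\pm$. Hence there are a program $g$ and an admissible $p$ such that
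$$|\partial_pV^g(p,q)|<\eta\,\partial_qV^g(p,q)\tag{11}$$
for a set of $q\in(\frac12,\frac34)$ of measure at least $1/(10M)$. The set of all such $q$ has at most $Z$ components, so it contains an interval $J$ of length at least $1/(10MZ)$.

Write $G=d_{kl}(p,\cdot)$. By the chain rule,
$$\partial_qV^g=G'(q)\,\partial_\delta g,\qquad\partial_pV^g=\partial_pg+(\operatorname{logit}p-\operatorname{logit}q)\,\partial_\delta g .$$
For $q\in J$, (11) gives $\partial_\delta g>0$. So we can define $y$ on $G(J)$ by
$$\operatorname{logit}y(x)=\operatorname{logit}p+\frac{\partial_pg(p,x)}{\partial_\delta g(p,x)}.$$
Differentiating a program adds no calls. Thus $y$ is a program of size $O(s)$ with at most $m+1$ calls.

By (4) and (11), $|\operatorname{logit}y(G(q))-\operatorname{logit}q|<\frac83\eta$. The inverse of logit is $\frac14$-Lipschitz, so $|y(G(q))-q|<\frac23\eta$. Restrict $q$ to the middle third of $J$. We obtain an interval of $x$ of length $1/(45MZ)$ on which $y(x)\in(\frac12,\frac34)$ and $|G(y(x))-x|<2\eta$. Theorem 3 gives
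$$\log\frac1{2\sqrt\epsilon}\le2^{C(m+1)^2s}\log(45MZ).$$
Since $\log Z=O(s^2)$, the theorem follows. ∎
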